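# Generic Stability of Solutions in Tame Variational Relation Problems: Hardt Triviality without Definability in the Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider problems in finitely many bounded real unknowns that are stated by a first-order formula in continuous data. They include variational relation problems, quasi-equilibrium problems and multilevel programs. We determine the classes of data that can be covered, for every such problem, by countably many compact sets over which the solution map is topologically trivial with a triangulated fibre. This happens if and only if each datum is o-minimal and the data obey a common countable family of growth bounds. The class of all continuous subanalytic data is an example. Consequently, if data from such a class depend continuously on a parameter in any Baire space, then the solution map is locally trivial and inner-continuous on a dense open set. For polynomially bounded data it is also locally Hölder there, with respect to the uniform norm of the data. No smoothness, convexity, monotonicity or constraint qualification is assumed, and the dependence on the parameter need not be definable.

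**Key Words:** Variational relations, generic stability, Hölder continuity, gap functions, o-minimal structures, topological triviality.

Mathematics subject classification: 49J53, 49K40, 90C31, 03C64

# 1 Introduction

Let $A$, $B$, $Y$ be nonempty sets, let $S_1:A\rightrightarrows A$, $S_2:A\rightrightarrows B$ and $T:A\times B\rightrightarrows Y$ be set-valued maps, and let $R\subseteq A\times B\times Y$. The variational relation problem (VR) of Luc [16] is the following.

Find $\bar a\in A$ such that

(i) $\bar a\in S_1(\bar a)$;

(ii) $(\bar a,b,y)\in R$ whenever $b\in S_2(\bar a)$ and $y\in T(\bar a,b)$.

Suppose that the data depend on a parameter $\lambda$ in a topological space $\Lambda$, and write $\Sigma^\lambda$ for the solution set. Khanh and Luc [15] gave sufficient conditions for $\Sigma^\lambda$ to be outer-continuous, outer-open, inner-open or inner-continuous at a given parameter. The last two properties are derived from openness hypotheses, which equations and non-strict inequalities seldom meet. Later sufficient conditions for particular models can be found in [3, 12]. Hölder estimates are usually obtained from some form of strong monotonicity, as in [1]. Since inner continuity does fail at some parameters in very simple examples, one would like to know whether it holds at most parameters without such hypotheses.

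Three kinds of answers are known.

- Fort's theorem [8] allows any Baire space of parameters, but the solution map must be semi-continuous to begin with. It gives continuity on a residual set, with no rate and no control of the topology of the solution set. See [9] for recent category results on two-level problems.
- Hardt's theorem [13, 5] gives topological triviality outside a small set. Daniilidis and Pang [4] and Valette [18] give metric results of this kind. They need a finite-dimensional parameter and a family that is semialgebraic, or definable in an o-minimal structure, *jointly* in the unknown and the parameter.
- Transversality arguments, as in [10, 11], apply to smooth data that can be perturbed freely. They say nothing about a prescribed family whose members may all be degenerate.

None of these covers, for instance, a bilevel problem whose analytic data depend on a probability measure that ranges over a prescribed closed set.

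Our aim is to show that joint definability is unnecessary. It is enough that each problem be tame on its own, subject to a common growth bound, and that the data vary continuously. We treat every problem whose unknown lies in a finite-dimensional cube and whose conditions are given by a first-order formula, with any number of quantifiers, in finitely many continuous functions on a cube. The results are as follows.

- A class of data admits, for every such problem, a countable cover by compact sets of triviality if and only if its members are o-minimal and obey a common countable family of growth bounds (Theorem 4.3). There is no exceptional set in this statement. For polynomially bounded data the trivializations are Hölder in the uniform norm.
- Along any pointwise continuous family of such data over a Baire space, the solution map is locally trivial on a dense open set. On that set the four limits considered in [15] equal the closure or the interior of the solution set (Theorem 5.1).
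- For continuous affine families over a separable Banach space, with data in one polynomially bounded o-minimal structure, the exceptional set is also null for every nondegenerate Gaussian measure (Theorem 5.2).

Section 2 introduces tame classes of data. Section 3 contains the main tool, a gap function for an arbitrary formula. The characterization is proved in Section 4. Section 5 deals with parametric problems and gives examples that delimit the results. In Section 6 we return to variational relation and quasi-equilibrium problems.

We use the following notations.

- $I=[0,1]$, and $|\cdot|$ is the maximum norm on $\mathbb R^n$.
- $\mathcal C=C(I^d,\mathbb R^p)$ is the space of data, and $\|\cdot\|$ is the uniform norm.
- Closures, interiors and complements of subsets of $I^n$ are taken in $I^n$.
- $\mathrm{liminfo}$ and $\mathrm{limsupo}$ are the inferior and superior open limits of [15]. By Lemma 2.1 of that paper,

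$$\mathrm{liminfo}\,F=(\limsup F^c)^c,\qquad \mathrm{limsupo}\,F=(\liminf F^c)^c. \tag{1}$$

A map $F$ is inner-continuous (respectively inner-open) at $\lambda_0$ if $F(\lambda_0)$ is contained in $\liminf F$ (respectively $\mathrm{liminfo}\,F$). It is outer-continuous (respectively outer-open) if $F(\lambda_0)$ contains $\limsup F$ (respectively $\mathrm{limsupo}\,F$).

# 2 Tame data

For $g\in\mathcal C$, let $\mathcal M_g$ be the ordered field of real numbers with a predicate for the graph of $g$. A *formula* is a first-order formula of this language without parameters, and a *sentence* is a formula without free variables. There are countably many formulas. A formula $\varphi$ with $n$ free variables is regarded as a problem, with solution set

$$\Sigma_\varphi(g)=\{x\in I^n:\ \varphi(x)\text{ holds in }\mathcal M_g\}.$$

When $g$ is given, *definable* means definable in $\mathcal M_g$ with real parameters, and *0-definable* means definable without parameters.

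Real constants and functions of fewer than $d$ variables can be included among the components of $g$. A nonempty closed set is represented by its distance function. For example, if $g_1,\dots,g_4$ are the distances to the graphs of $S_1,S_2,T$ and to $R$, and these sets are closed, then (VR) is the formula

$$g_1(a,a)\le0\ \wedge\ \forall b\,\forall y\,\big[g_2(a,b)>0\ \vee\ g_3(a,b,y)>0\ \vee\ g_4(a,b,y)\le0\big]. \tag{2}$$

**Lemma 2.1** *On $I^n$ every formula is equivalent, for all $g\in\mathcal C$ at once, to one built from inequalities $P\le0$ and $P>0$ by $\wedge$, $\vee$ and quantifiers over $I$. Here $P$ is a polynomial with integer coefficients in the variables and in the values of $g$ at $d$-tuples of variables.*

**Proof.** Replace "$(s,t)$ belongs to the graph of $g$" by "there is $u\in I^d$ with $u=s$ and $g(u)=t$". Write each quantified real variable as $(v_1-v_2)/v_3$ with $v_i\in I$ and $v_3>0$, and clear denominators. Finally, move the negations inward. □

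A *gauge* is a continuous, strictly increasing function $\omega:I\to I$ with $\omega(0)=0$.

**Definition 2.2** *A datum $g$ is o-minimal if every definable subset of $\mathbb R$ is a finite union of points and intervals. A class $\mathcal T\subseteq\mathcal C$ is tame if*

(i) *every $g\in\mathcal T$ is o-minimal;*

(ii) *there are gauges $\omega_1,\omega_2,\dots$ such that, for every $g\in\mathcal T$ and every definable $e:(0,1]\to(0,\infty)$, one has $e(t)\ge\omega_k(t)$ for some $k$ and all small $t$.*

*A datum is polynomially bounded if it satisfies* (i) *and* (ii) *with $\omega_k(t)=t^k$.*

The class of all polynomially bounded data is tame. It contains all continuous semialgebraic and subanalytic maps on $I^d$, with no bound on their complexity [7]. The data definable from restricted analytic functions and the exponential also form a tame class. One takes $\omega_k(t)=1/\exp_k(1/t)$, where $\exp_k$ is the $k$-th iterate of the exponential [6]. Different members of a tame class need not be definable in a common o-minimal structure.

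Given a tame class, put $\Omega=\{\omega_k/l:\ k,l\ge1\}$. Condition (ii) has the following consequence.

(G) *If $g\in\mathcal T$ and $e:(0,1]\to(0,\infty)$ is definable and nondecreasing, then $\omega\le e$ on all of $(0,1]$ for some $\omega\in\Omega$.*

When all members of $\mathcal T$ are polynomially bounded, we take $\omega_k(t)=t^k$ and speak of the *polynomial case*.

For o-minimal data we use the monotonicity theorem, cell decomposition, uniform finiteness and definable choice [5, Chapters 3 and 6]. We also need two further results.

- *Triangulation* [5, Chapter 8]. For every definable $D\subseteq I^n$ there is a definable homeomorphism from the polyhedron of a finite simplicial complex onto $I^n$ that maps a union of open simplices onto $D$.
- *Łojasiewicz inequality* [7, 4.14]. In a polynomially bounded o-minimal structure, let $u,v$ be continuous definable functions on a compact set, with $v=0$ wherever $u=0$. Then $|v|^N\le c|u|$ for some $N,c>0$.

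The next two lemmas are known; for the second, see [7]. We include the short proofs.

**Lemma 2.3** *Assume that every 0-definable subset of $\mathbb R$ is a finite union of points and intervals. Then every nonempty 0-definable subset of $\mathbb R^k$ contains a 0-definable point, and $g$ is o-minimal.*

**Proof.** A nonempty 0-definable subset of $\mathbb R$ either contains a rational number or is finite. In the second case its least element is 0-definable. Choosing one coordinate at a time gives the first assertion.

Let $(D_c)$ be a 0-definable family of subsets of $\mathbb R$. A subset of $\mathbb R$ is infinite exactly when it is unbounded or has an accumulation point. So the set of $c$ for which $D_c$ has infinite boundary is 0-definable. By hypothesis it contains no 0-definable point. Hence it is empty. □

**Lemma 2.4** *Let $g$ be o-minimal and let $e:Z\times(0,1]\to(0,\infty)$ be definable. There is a definable gauge $\eta$ such that, for each $z\in Z$, one has $e(z,t)\ge\eta(t)$ for all $t$ below a positive bound depending on $z$.*

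**Proof.** By cell decomposition, $Z$ is a finite union of cells $Z'$ such that $e$ is continuous on $\{(z,t):z\in Z',\ 0<t<\tau(z)\}$, with $\tau$ continuous, positive and definable. Identify $Z'$ with some $\mathbb R^k$ by a definable homeomorphism. The set $\{z:|z|\le1/t,\ \tau(z)\ge2t\}$ is compact, and it contains any given $z\in Z'$ when $t$ is small.

Let $e_0(t)$ be the minimum of $1$ and of the values of $e(\cdot,t)$ on these finitely many compact sets. Then $e_0$ is positive and definable, so it is continuous and monotone on some $(0,t_0]$. Put $\eta(t)=t\,e_0(t_0t)$ if it is nondecreasing there, and $\eta(t)=t\,e_0(t_0)$ otherwise. With $\eta(0)=0$, this is a gauge, and $\eta\le e_0$ on $(0,t_0]$. □

# 3 Gap functions

In this section $\mathcal T$ is a tame class. Non-strict inequalities and quantifiers over compact sets produce conditions that are closed in the data. A strict inequality can be made non-strict by introducing a margin $\varepsilon$. The difficulty is that no uniform margin need exist under a universal quantifier. We shall let the margin decay at a prescribed rate near finitely many points, whose positions are left free.

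**Definition 3.1** *A gap function for a formula $\varphi$ with $n$ free variables is a continuous function $\rho:\mathcal C\times I^n\times I\to[0,\infty)$ such that*

(i) *$\rho(g,z,\varepsilon)$ is nondecreasing in $\varepsilon$;*

(ii) *$\rho$ is Lipschitz in $g$ on bounded subsets of $\mathcal C$, uniformly in $(z,\varepsilon)$;*

(iii) *for every $g\in\mathcal C$, if $\varepsilon>0$ and $\rho(g,z,\varepsilon)=0$, then $z\in\Sigma_\varphi(g)$.*

*It is exact at $g$ if there is a definable $e:\Sigma_\varphi(g)\to(0,1]$ with $\rho(g,z,e(z))=0$ for all $z\in\Sigma_\varphi(g)$.*

Condition (iii) concerns all continuous data, tame or not. This will allow us to pass to limits.

**Proposition 3.2** *For every formula $\varphi$ there is a countable set $G(\varphi)$ of gap functions such that, at each $g\in\mathcal T$, some member of $G(\varphi)$ is exact. In the polynomial case, the graph of each $\rho(g,\cdot,\cdot)$ with $\rho\in G(\varphi)$ is defined by a formula independent of $g$.*

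**Proof.** We argue by induction on the normal form of Lemma 2.1. For $P\le0$ take $\max\{P,0\}$, and for $P>0$ take $\max\{\varepsilon-P,0\}$. These are exact, with $e=1$ and $e=\min\{P,1\}$ respectively.

For $\varphi_1\wedge\varphi_2$ take all functions $\max\{\rho_1,\rho_2\}$ with $\rho_i\in G(\varphi_i)$. For $\varphi_1\vee\varphi_2$ take all functions $\min\{\rho_1,\rho_2\}$. Suppose that $\rho_i$ is exact at $g$ with margin $e_i$. In the first case use $\min\{e_1,e_2\}$. In the second use $e_1$ where it is defined and $e_2$ elsewhere.

For $\exists y\,\psi(z,y)$ take all functions $\min_{y\in I}\rho(g,z,y,\varepsilon)$ with $\rho\in G(\psi)$. Exactness follows by choosing $y$ definably as a function of $z$. In all these cases conditions (i)–(iii) are clearly preserved.

Now let $\varphi(z)$ be $\forall y\,\psi(z,y)$, with $y$ a single variable. For $q\in I^N$ write $w(y,q)=\min_i|y-q_i|$. Let $G(\varphi)$ consist of the functions

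$$\rho'(g,z,\varepsilon)=\min_{q\in I^N}\max\Big\{\max_{i\le N}\rho(g,z,q_i,\varepsilon),\ \max_{y\in I}\,w(y,q)\,\rho\big(g,z,y,\varepsilon\,\omega(w(y,q))\big)\Big\}, \tag{3}$$

where $\rho\in G(\psi)$, $N\ge1$ and $\omega\in\Omega$. The extrema are taken over fixed compact sets and $0\le w\le1$. Therefore $\rho'$ is continuous and satisfies (i) and (ii).

To check (iii), let $\varepsilon>0$ and $\rho'(g,z,\varepsilon)=0$, and let $q$ attain the minimum. If $y$ is one of the $q_i$, then $\rho(g,z,y,\varepsilon)=0$. Otherwise $w=w(y,q)>0$, and $\rho(g,z,y,\varepsilon\omega(w))=0$ with $\varepsilon\omega(w)>0$. In both cases $\psi(z,y)$ holds.

It remains to prove exactness. Fix $g\in\mathcal T$, and let $\rho\in G(\psi)$ be exact at $g$ with margin $e$. Put $Z=\Sigma_\varphi(g)$, so that $e$ is defined on $Z\times I$. By the monotonicity theorem, uniform finiteness and definable choice, there are $N$ and a definable $q:Z\to I^N$ such that $e(z,\cdot)$ is continuous outside $\{q_1(z),\dots,q_N(z)\}$. Write $w=w(y,q(z))$.

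For $t>0$ only finitely many $y$ satisfy $w=t$. Apply Lemma 2.4 to the least value of $e(z,y)$ at these points, taken to be $1$ if there are none. We obtain a definable gauge $\eta$ and numbers $t(z)>0$ such that

$$e(z,y)\ge\eta(w)\quad\text{whenever }0<w<t(z).$$

On the compact set where $w\ge t(z)$, the function $e(z,\cdot)$ is continuous and positive, and $\eta\le1$. Hence the definable function

$$e'(z)=\min\Big\{\min_i e(z,q_i(z)),\ \inf_{y:\,w>0}\frac{e(z,y)}{\eta(w)}\Big\}$$

takes its values in $(0,1]$. By (G), choose $\omega\in\Omega$ with $\omega\le\eta$. Then $e'(z)\le e(z,q_i(z))$ for all $i$, and $e'(z)\omega(w)\le e(z,y)$ for all $y$. By monotonicity in $\varepsilon$, every term of (3) vanishes at $q=q(z)$ and $\varepsilon=e'(z)$. Thus $\rho'$ is exact at $g$.

In the polynomial case every $\omega\in\Omega$ is a polynomial with rational coefficients. So each step of the construction is described by a formula. □

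**Corollary 3.3** *Let $\sigma$ be a sentence. The members of $\mathcal T$ that satisfy $\sigma$ are covered by countably many closed subsets of $\mathcal C$, all of whose elements satisfy $\sigma$. In the polynomial case, each of these sets is the set of all data satisfying some sentence.*

**Proof.** Take the sets $\{g:\rho(g,1/l)=0\}$ with $\rho\in G(\sigma)$ and $l\ge1$. □

For polynomial formulas, quantitative bounds have been used in complexity theory to remove strict inequalities under quantifiers; see [17]. What matters in (3) is that the resulting condition implies $\varphi$ for all continuous data.

# 4 Topological triviality of the solution set

A *triangulated pair* $(X,X_0)$ consists of a union $X$ of closed faces of the standard simplex of some $\mathbb R^m$ and a union $X_0\subseteq X$ of relatively open faces. There are countably many such pairs, and they are 0-definable. Every finite simplicial complex can be realized in this way.

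**Definition 4.1** *A set-valued map $\Sigma:\Lambda\rightrightarrows I^n$ is trivial over $U\subseteq\Lambda$ if there are a triangulated pair $(X,X_0)$ and a continuous map $\lambda\mapsto\Phi_\lambda$ from $U$ to $C(X,I^n)$ such that each $\Phi_\lambda$ is a homeomorphism onto $I^n$ with $\Phi_\lambda(X_0)=\Sigma(\lambda)$.*

In this situation $\Phi_\mu\circ\Phi_\lambda^{-1}$ is a homeomorphism of the cube that carries $\Sigma(\lambda)$ onto $\Sigma(\mu)$. It moves no point by more than $\|\Phi_\lambda-\Phi_\mu\|$. We first show that a continuous map defined by a formula depends on the data in a piecewise continuous way.

**Lemma 4.2** *Let $\mathcal T$ be tame, let $X\subseteq I^m$ be a nonempty polyhedron as above, and let $\theta(x,y)$ be a formula. Let $\mathcal D$ be the set of $h\in\mathcal C$ for which $\Sigma_\theta(h)$ is the graph of a continuous map $\Phi_h:X\to I^n$. Then $\mathcal T\cap\mathcal D$ is covered by countably many compact sets $\mathcal K\subseteq\mathcal D$ on which $h\mapsto\Phi_h$ is continuous.*

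*In the polynomial case, each $\mathcal K$ can be taken to be the set of all data satisfying some sentence, and to have constants $c,\alpha>0$ with*

$$\|\Phi_h-\Phi_{h'}\|\le c\,\|h-h'\|^\alpha\qquad(h,h'\in\mathcal K). \tag{4}$$

**Proof.** Membership in $\mathcal D$ is expressed by a sentence. Let $\mathcal F\subseteq\mathcal D$ be one of the closed sets that Corollary 3.3 provides for it. Let $\rho\in G(\theta)$, $\omega\in\Omega$ and $r\in\mathbb N$. Denote by $\mathcal L$ the set of pairs $(h,\Psi)\in\mathcal F\times C(X,I^n)$ such that $\|h\|\le r$ and, for every $t\in(0,1]$,

(a) the values of $h$, and those of $\Psi$, differ by at most $t$ at any two points whose distance is at most $\omega(t)$;

(b) for every $x\in X$ there is $x'\in X$ with $|x-x'|\le t$ and $\rho(h,x',\Psi(x'),\omega(t))=0$.

These conditions are closed, because $\rho$ is continuous and $X$ is compact. By the Arzelà–Ascoli theorem, $\mathcal L$ is compact. By (b) and Definition 3.1(iii), $\Psi$ agrees with $\Phi_h$ on a dense subset of $X$, so $\Psi=\Phi_h$. Thus the projection of $\mathcal L$ onto its image $\mathcal K\subseteq\mathcal D$ is a continuous bijection of compact metric spaces. It follows that $h\mapsto\Phi_h$ is continuous on $\mathcal K$. There are countably many choices of $(\mathcal F,\rho,\omega,r)$.

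We show that these sets cover $\mathcal T\cap\mathcal D$. Given $g$ in this intersection, choose $\mathcal F\ni g$, an integer $r\ge\|g\|$, and $\rho$ exact at $g$ with margin $e$. The function

$$e_1(t)=\inf_{x\in X}\ \sup\{e(x',\Phi_g(x')):\ x'\in X,\ |x-x'|\le t\}$$

is definable and nondecreasing. It is positive because $X$ has a finite $t$-net. Let $e_2(t)$ be the supremum of those $\delta\in(0,1]$ for which $g$ and $\Phi_g$ vary by at most $t$ over distances at most $\delta$. This function is also definable and nondecreasing, and it is positive by uniform continuity. By (G) there is $\omega\in\Omega$ with $\omega\le\frac12\min\{e_1,e_2\}$. Then $(g,\Phi_g)$ satisfies (a) and (b).

In the polynomial case we choose one more integer $N$ and add to the definition of $\mathcal L$ the closed condition

(c) $(\varepsilon\,|y-\Psi(x)|)^N\le N\rho(h,x,y,\varepsilon)$ for all $(x,y,\varepsilon)\in X\times I^n\times I$.

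The function $\rho(g,\cdot)$ is continuous and definable, and $\varepsilon|y-\Phi_g(x)|$ vanishes wherever it does. Since $\varepsilon|y-\Phi_g(x)|\le1$, the Łojasiewicz inequality shows that $(g,\Phi_g)$ satisfies (c) for large $N$. So the sets $\mathcal K$ still form a cover. Each of them is described by a sentence, since $\mathcal F$, $\rho$, $\omega$ and $\Phi_h$ are given by formulas.

To prove (4), let $h,h'\in\mathcal K$ and $\delta=\|h-h'\|$. We may assume $0<\delta\le1$. Let $x\in X$ and $t\in(0,1]$, and put $\varepsilon=\omega(\omega(t))$. Condition (b) for $h'$, with $\omega(t)$ in place of $t$, gives $x'$ such that

$$|x-x'|\le\omega(t),\qquad \rho(h',x',\Phi_{h'}(x'),\varepsilon)=0.$$

By Definition 3.1(ii), $\rho(h,x',\Phi_{h'}(x'),\varepsilon)\le c_1\delta$, where $c_1$ depends only on $\rho$ and $r$. Condition (c) for $h$ yields

$$|\Phi_{h'}(x')-\Phi_h(x')|\le(Nc_1\delta)^{1/N}/\varepsilon .$$

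If $\omega(t)=t^k/l$, then $\varepsilon=t^{k^2}/l^{k+1}$. Using (a) for both maps, we get

$$\|\Phi_h-\Phi_{h'}\|\le2t+c_2\,\delta^{1/N}t^{-k^2}.$$

The choice $t=\delta^\alpha$ with $\alpha=1/(N(k^2+1))$ gives (4). □

Here is the main result.

**Theorem 4.3** *For a class $\mathcal T\subseteq\mathcal C$ the following assertions are equivalent.*

(i) *$\mathcal T$ is tame.*

(ii) *For every formula $\varphi$, the class $\mathcal T$ is covered by countably many compact sets $\mathcal K_j\subseteq\mathcal C$, over each of which $\Sigma_\varphi$ is trivial.*

*If all members of $\mathcal T$ are polynomially bounded, one can arrange that the trivializations satisfy* (4)*, with constants depending on $j$, and that each $\mathcal K_j$ is the set of all data satisfying some sentence.*

**Proof.** Assume (i). For a triangulated pair $(X,X_0)$ and a formula $\theta$, let $\sigma(X,X_0,\theta)$ be the sentence stating that $\Sigma_\theta$ is the graph of a homeomorphism from $X$ onto $I^n$ that maps $X_0$ onto $\Sigma_\varphi$.

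Every $g\in\mathcal T$ satisfies one of these sentences. Indeed, triangulation gives such a homeomorphism, defined with some real parameters. The parameter values for which the same definition gives a homeomorphism with the required properties form a nonempty 0-definable set. By Lemma 2.3 this set has a 0-definable point, so the parameters can be eliminated.

For each of the countably many triples $(X,X_0,\theta)$, intersect the compact sets of Lemma 4.2 with the closed sets that Corollary 3.3 gives for $\sigma(X,X_0,\theta)$. These intersections are compact and countable in number, and together they cover $\mathcal T$. Over each of them $h\mapsto\Phi_h$ is a trivialization. This proves (ii). The last assertion of the theorem follows from the polynomial cases of Lemma 4.2 and Corollary 3.3.

Conversely, assume (ii) and let $g\in\mathcal T$. Every 0-definable subset of $I$ is homeomorphic to a finite union of open simplices, so it has finitely many components. The same is true of 0-definable subsets of $\mathbb R$, since there is a 0-definable homeomorphism from $\mathbb R$ onto $(0,1)$. By Lemma 2.3, $g$ is o-minimal.

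We now construct the gauges. For a formula $\theta(t,s)$, let $\theta^*$ be the conjunction of $\theta$ with the sentence stating that $\Sigma_\theta$ is the graph of a gauge. Let $\mathcal K$ be a nonempty member of the cover for $\theta^*$ whose fibre $X_0$ is nonempty. Then $\Sigma_{\theta^*}(h)$ is the graph of a gauge $\eta_h$ for every $h\in\mathcal K$, and $X_0$ is compact. The union of these graphs is a continuous image of $\mathcal K\times X_0$. It is therefore compact, and it misses $(0,1]\times\{0\}$. Hence $m(t)=\inf_{h\in\mathcal K}\eta_h(t)$ is positive for $t>0$, and it is nondecreasing. So

$$\omega_{\theta,\mathcal K}(t)=\int_0^t m(s)\,ds$$

is a gauge lying below every $\eta_h$ with $h\in\mathcal K$. We obtain countably many gauges in this way.

Finally, let $g\in\mathcal T$ and let $e:(0,1]\to(0,\infty)$ be definable. Then $e$ belongs to a 0-definable family of positive functions. By Lemma 2.4, some definable gauge $\eta$ lies below each member of this family near $0$. By Lemma 2.3 we may take $\eta$ to be 0-definable, say by the formula $\theta$. If $\mathcal K$ is a member of the cover for $\theta^*$ that contains $g$, then $e\ge\eta\ge\omega_{\theta,\mathcal K}$ near $0$. Thus $\mathcal T$ is tame. □

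The same proof trivializes finitely many formulas in the same variables simultaneously. Hardt's theorem has finitely many pieces. Here infinitely many are needed, because polynomials of unbounded degree already give infinitely many topological types. The useful point is that the pieces are closed. In this respect the conclusion resembles the Jayne–Rogers decomposition of a function into continuous pieces with closed domains [14].

# 5 Stability

In this section $\varphi$ is a formula with $n$ free variables, $\Lambda$ is a topological space, and $g^\lambda\in\mathcal C$ for each $\lambda\in\Lambda$. We put $\Sigma^\lambda=\Sigma_\varphi(g^\lambda)$.

**Theorem 5.1** *Assume that*

(a) *$\Lambda$ is a Baire space;*

(b) *$\lambda\mapsto g^\lambda(u)$ is continuous for each $u\in I^d$;*

(c) *there is a tame class $\mathcal T$ containing $g^\lambda$ for a residual set of $\lambda$.*

*Then there is a dense open set $O\subseteq\Lambda$ such that every $\lambda_0\in O$ has a neighborhood $U$ with the following properties.*

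(i) *$\Sigma^\lambda$ is trivial over $U$.*

(ii) *If $\lambda_0$ is not isolated, then, as $\lambda\to\lambda_0$,*

$$\liminf\Sigma^\lambda=\limsup\Sigma^\lambda=\mathrm{cl}\,\Sigma^{\lambda_0},\qquad \mathrm{liminfo}\,\Sigma^\lambda=\mathrm{limsupo}\,\Sigma^\lambda=\mathrm{int}\,\Sigma^{\lambda_0}.$$

*Thus $\Sigma^\lambda$ is inner-continuous and outer-open at $\lambda_0$. It is outer-continuous (respectively inner-open) there if and only if $\Sigma^{\lambda_0}$ is closed (respectively open).*

(iii) *If the members of $\mathcal T$ are polynomially bounded, there are $c,\alpha>0$ such that, for all $\lambda,\mu\in U$, some homeomorphism $H$ of $I^n$ satisfies*

$$H(\Sigma^\lambda)=\Sigma^\mu,\qquad \max_{x\in I^n}|H(x)-x|\le c\,\|g^\lambda-g^\mu\|^\alpha .$$

**Proof.** Let $\mathcal K_j$ be the sets of Theorem 4.3, and put $\Lambda_j=\{\lambda:g^\lambda\in\mathcal K_j\}$. The topology of pointwise convergence on $\mathcal C$ is Hausdorff and weaker than the norm topology. Hence $\mathcal K_j$ is closed in it, and the two topologies agree on $\mathcal K_j$. By (b), $\Lambda_j$ is closed and $\lambda\mapsto g^\lambda$ is norm-continuous on $\Lambda_j$. So $\Sigma^\lambda$ is trivial over $\Lambda_j$.

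Put $O=\bigcup_j\mathrm{int}\,\Lambda_j$. By (c), the complement of $O$ is covered by a meager set and the nowhere dense sets $\Lambda_j\setminus\mathrm{int}\,\Lambda_j$. By (a), $O$ is dense. This proves (i), and (iii) follows from (4).

For (ii), the homeomorphisms $\Phi_\lambda\circ\Phi_{\lambda_0}^{-1}$ converge uniformly to the identity. They carry $\Sigma^{\lambda_0}$ onto $\Sigma^\lambda$, and its complement onto $(\Sigma^\lambda)^c$. Therefore both ordinary limits of $\Sigma^\lambda$ equal $\mathrm{cl}\,\Sigma^{\lambda_0}$, and both ordinary limits of $(\Sigma^\lambda)^c$ equal $\mathrm{cl}\,((\Sigma^{\lambda_0})^c)$. Now apply (1). □

In particular, solvability, the number of solutions and the homeomorphism type of the solution set are locally constant on $O$. Every solution at a parameter in $O$ lies on a continuous local selection $\lambda\mapsto\Phi_\lambda(x)$. For affine families the exceptional set is also small in measure.

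**Theorem 5.2** *Let $\Lambda$ be a separable Banach space and let $g^\lambda=g^0+L\lambda$, where $L:\Lambda\to\mathcal C$ is linear and bounded. Assume that all $g^\lambda$ are definable in one polynomially bounded o-minimal expansion of the real field. Then the set $O$ of Theorem 5.1 can be chosen so that $\gamma(O)=1$ for every Gaussian measure $\gamma$ on $\Lambda$ with full support.*

**Proof.** The closed sets $\Lambda_j$ of the preceding proof now cover $\Lambda$, so $\Lambda\setminus O$ lies in the union of their boundaries. By Theorem 4.3, each $\Lambda_j$ has the form $\{\lambda:g^\lambda\text{ satisfies }\sigma\}$ for a sentence $\sigma$. It suffices to show that the boundary $D$ of any such set is $\gamma$-null.

Regard pairs $(g,h)$ as data with $2p$ components. Let $\sigma_k^+$ (respectively $\sigma_k^-$) be the sentence stating that $g+th$ satisfies $\sigma$ (respectively its negation) for all $t\in(0,1/k]$. Fix $\lambda$. For each $v\in\Lambda$, the pair $(g^\lambda,Lv)$ is polynomially bounded, and by o-minimality it satisfies one of these sentences.

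Fix a countable base of $\Lambda$. By Corollary 3.3 and Baire's theorem, one and the same sentence $\sigma_k^\pm$ holds for all $v$ in some nonempty basic open set $V$. Put $C=\bigcup_{0<t\le1/k}tV$. The truth value of $\sigma$ is constant on the open set $\lambda+C$, so this set misses $D$. Consequently $D$ is the union of the countably many closed sets

$$D_{k,V}=\{\lambda\in D:\ (\lambda+C)\cap D=\emptyset\}.$$

The Cameron–Martin space of $\gamma$ is dense in $\Lambda$, and translations by its elements preserve $\gamma$-null sets [2]. Choose such an element $v\in V$. The sets $D_{k,V}+tv$, $0\le t\le1/k$, are pairwise disjoint, so one of them is null. Hence $D_{k,V}$ is null. □

The use of cones to show that an exceptional set is small is classical; see [19]. The following examples show the limits of the two theorems.

**Example 5.3** Hypothesis (c) cannot be replaced by smoothness. Let $\Lambda=\mathbb R$, enumerate the rationals as $r_1,r_2,\dots$, and put

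$$Z=(\mathbb R\times\{0\})\cup\{(r_j,1/j):j\ge1\}.$$

This set is closed, so it is the zero set of a $C^\infty$ function $(\lambda,b)\mapsto g^\lambda(b)$. Consider (VR) with $A=B=Y=I$, with $S_1$ and $T$ constantly equal to $I$, and with

$$S_2^\lambda(a)=\{b\in I:g^\lambda(b)=0\},\qquad R=\{(a,b,y):b=0\}.$$

Then $\Sigma^\lambda=I$ for irrational $\lambda$ and $\Sigma^\lambda=\emptyset$ for rational $\lambda$. The solution map is continuous nowhere.

**Example 5.4** For families that are not affine, the exceptional set may have positive measure. Let $D\subseteq\mathbb R$ be a Cantor set of positive measure, let $g^\lambda$ be the constant $\mathrm{dist}(\lambda,D)$, and let $\Sigma^\lambda=\{x:g^\lambda(x)\le0\}$. Inner continuity fails at every point of $D$.

**Example 5.5** One cannot take $\alpha=1$ in Theorem 5.1(iii). Let $\Lambda$ be the Banach space of bounded holomorphic functions on $\{|z|<2\}$ that are real on the real axis. Let $g^\lambda=\lambda|_I$, and let $\Sigma^\lambda$ be its set of minimizers. For $\lambda$ near $(z-\frac12)^2$ there is a unique minimizer $x_\lambda$. Its derivative in the direction $v$ is $-v'(x_\lambda)/\lambda''(x_\lambda)$. An estimate with $\alpha=1$ near such a $\lambda$ would bound $|v'(x_\lambda)|$ by a constant times $\max_I|v|$ for all polynomials $v$. This is impossible.

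# 6 Particular cases

We apply Theorem 5.1 to two models. In the first, the data are sets, as in [15]. In the second, the parameter is a probability measure.

## 6.1 Variational relation and inclusion problems

Let $A^\lambda$, $B^\lambda$ and $Y^\lambda$ lie in fixed unit cubes. Denote the graphs of $S_1^\lambda$, $S_2^\lambda$ and $T^\lambda$ by $D_1^\lambda$, $D_2^\lambda$ and $D_3^\lambda$. Let $D_4^\lambda$ be $R^\lambda$ for all $\lambda$, or else its complement in the product cube for all $\lambda$. Write $d_H$ for the Hausdorff distance.

**Corollary 6.1** *Assume that $\Lambda$ is a Baire space and that, for $i=1,\dots,4$,*

(i) *each set $D_i^\lambda$ is nonempty, compact and subanalytic;*

(ii) *the map $\lambda\mapsto D_i^\lambda$ is inner-continuous and outer-continuous.*

*Then the solution map of (VR) satisfies all the conclusions of Theorem 5.1, with $\max_i d_H(D_i^\lambda,D_i^\mu)$ in place of $\|g^\lambda-g^\mu\|$.*

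**Proof.** Let $g_i^\lambda$ be the distance to $D_i^\lambda$. By (i), $g^\lambda$ is subanalytic, hence polynomially bounded. By (ii) and the compactness of the cubes, it depends continuously on $\lambda$. Moreover $\|g_i^\lambda-g_i^\mu\|=d_H(D_i^\lambda,D_i^\mu)$. Apply Theorem 5.1 to formula (2), with $g_4>0$ in place of $g_4\le0$ if $D_4^\lambda$ is the complement of $R^\lambda$. □

Unlike Theorems 4.3 and 4.4 of [15], this corollary has no inner-openness hypothesis. Nor does it require the constraints to be inner-continuous in the decision variables. So the solution map need not be semi-continuous in advance, as Fort's theorem would demand.

Changing the formula gives the same result for the weaker models mentioned in [15], where some quantifiers are existential. It also covers variational inclusions $F(a,b,y)\subseteq G(a,a,y)$, provided that the graphs of $F$ and $G$ lie in fixed cubes and satisfy (i) and (ii).

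Outer continuity alone is not enough in (ii). In Example 5.3 the graph of $S_2^\lambda$ is semialgebraic for each $\lambda$ and is outer-continuous in $\lambda$.

## 6.2 Quasi-equilibrium problems under uncertainty

Let $\Xi$ be a compact metric space and let $W$ be a complex open neighborhood of $I^{2n}$. Let $f:W\times\Xi\to\mathbb C^k$ and $s:W\times\Xi\to\mathbb C^l$ be continuous, holomorphic in the first argument, and real at real points. For a probability measure $\mu$ on $\Xi$, let $f^\mu$ and $s^\mu$ be their integrals with respect to $\mu$. Put $S^\mu(a)=\{b\in I^n:s^\mu(a,b)\le0\}$. The problem is the following.

Find $\bar a\in I^n$ such that

(i) $\bar a\in S^\mu(\bar a)$;

(ii) $f^\mu(\bar a,b)\notin-\mathrm{int}\,\mathbb R^k_+$ for every $b\in S^\mu(\bar a)$.

**Corollary 6.2** *Let $\Lambda$ be any $G_\delta$ set of probability measures on $\Xi$, with the weak topology. Then the solution map of this problem satisfies all the conclusions of Theorem 5.1. If $f$ and $s$ are Lipschitz on $\Xi$, uniformly on $I^{2n}$, then on a dense open subset of $\Lambda$ the solution map is locally Hölder with respect to the Wasserstein distance $W_1$.*

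**Proof.** A $G_\delta$ subset of a compact metrizable space is a Baire space. Each $g^\mu=(f^\mu,s^\mu)$ is analytic near the cube, hence polynomially bounded, and its values are weakly continuous in $\mu$. Under the Lipschitz assumption, $\|g^\mu-g^\nu\|$ is at most a constant times $W_1(\mu,\nu)$. □

No monotonicity or uniqueness is assumed, in contrast with estimates such as those of [1]. Structural requirements such as moment conditions, symmetries or convexity of the data can be imposed by passing to a closed subset of measures. The stable parameters are then open and dense *within that subset*. The same proof applies to generalized Nash equilibria, Pareto sets, and optimistic or pessimistic multilevel programs built from such integrals, since each of these is given by a formula.

# 7 Final remark

The restriction to cubes in Corollary 6.1 can be removed. Identify $\mathbb R$ with $(0,1)$ by a semialgebraic homeomorphism, and add the boundary of the cube to each closed set of data. This preserves inner and outer continuity, and the formula can restrict its variables to $(0,1)$. The corollary therefore holds for closed, globally subanalytic data in Euclidean spaces, with distances measured after this identification.

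Two restrictions remain. The decision variables are finite-dimensional, and Theorem 5.1 does not tell whether a prescribed parameter belongs to $O$. For a prescribed parameter, or for general topological decision spaces, conditions of the type given in [15] are still needed.
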